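# SHORT BASIC SOLUTIONS IN LINEAR PROGRAMMING: A SHARP WIDTH–LENGTH INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** A simplex tableau offers two substitutes for the projected gradient of Karmarkar's method: its edge directions and its vector of reduced costs. For real data with $n$ variables, and with all bases allowed, we prove that the shortest vector of reduced costs is at most $\sqrt n$ times the steepest edge slope. The factor is attained for every rank, whereas averaging over bases gives a factor of order $n$. The result is a case of an $\ell_q$ width–length inequality, valid for all $q\ge1$, for the vertices of any covering polyhedron and for the basic feasible solutions of any real linear system. The proof selects the vertex by a Nash equilibrium. As an application, we prove the Goreinov–Tyrtyshnikov–Zamarashkin conjecture on well-conditioned bases up to a polylogarithmic factor for real matrices built by 2-sums from pieces of bounded rank.

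**Key words:** Linear Programming, Basic Solution, Reduced Gradient, Width–Length Inequality, Blocking Polyhedra, Well-Conditioned Basis

## Introduction

Let $A$ be a real $(m,n)$ matrix of rank $m$, let $c$ lie outside its row space, and let $c_p$ be the orthogonal projection of $c$ onto the null space of $A$. Karmarkar's method [9] moves along such a projection. Tone [17] proposed to replace it by quantities read from a basis $B$: the reduced costs $h(B)$ and the edge directions $\xi_j(B)$. His method returns to the projection when the basis is poor. We ask how good the best bases are.

Taking all bases into account, feasible or not, put

$$\gamma=\max_{B,j}\frac{|c^T\xi_j(B)|}{\|\xi_j(B)\|},\qquad \eta=\min_B\|h(B)\|.$$

Then $\gamma\le\|c_p\|\le\eta$, the second inequality being Proposition 4 of [17]. Averaging over bases with squared determinants as weights [2, 4] gives $\eta\le\sqrt{m+1}\,\|c_p\|$ and $\|c_p\|\le\sqrt{n-m}\,\gamma$. Hence $\eta/\gamma\le\sqrt{(m+1)(n-m)}$, which is the best earlier bound known to us. We prove

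$$\eta\le\sqrt n\,\gamma ,$$

with equality possible for every $m$.

In Part 1 we obtain this from a theorem on polyhedra. The width–length inequality goes back to Moore and Shannon [12] and Lehman [10]. Fulkerson extended it to real subspaces [5] and to blocking polyhedra [6], always for linear costs. We show that it survives when all coordinates are raised to a power $q\ge1$. The minima are taken over vertices only, so this differs from the convex $\ell_q$ duality of blocking pairs [1].

In Part 2 we turn to a basis that is good for all cost vectors at once. Goreinov, Tyrtyshnikov and Zamarashkin [7] conjectured a similar saving, from order $n$ to $\sqrt n$, for that problem. The inequality above is a limiting case of their conjecture, and it fails for complex data. We use it to prove the conjecture up to a polylogarithmic factor for iterated 2-sums of real pieces of bounded rank.

We do not prove the conjecture for general matrices, and we do not claim that the bases can be found in polynomial time.

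# Part 1
# The Width–Length Inequality for Basic Solutions

## 1.1 Problem

For a set $J\subset\{1,\dots,n\}$ of sign-restricted variables, consider

(1.1.1) (S) $\quad A\xi=0,\quad c^T\xi=1,\quad \xi_i\ge0\ \ (i\in J).$

Any consistent linear system with a nonzero right-hand side takes this form after row operations. We assume two conditions.

(Condition 1) The rank of $A$ is $m$.

(Condition 2) (S) is feasible.

We use the following symbols.

- $e$ is the vector of all 1's, and $\|\cdot\|$ is the Euclidean norm.
- $\bar A$ is the matrix $A$ with the row $c^T$ appended.
- $\Xi$ is the set of basic feasible solutions of (S), that is, solutions supported on linearly independent columns of $\bar A$.
- $|y|$ is the vector of absolute values of $y$.
- $[y]_i=\max(y_i,0)$ for $i\in J$, and $[y]_i=|y_i|$ otherwise.

We also consider a nonnegative matrix $M$ with $n$ columns and no zero row, and its covering polyhedron

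(1.1.2) $\quad Q=\{x\ge0 \mid Mx\ge e\}.$

Two functions $f,g:[0,\infty)\to[0,\infty)$ form an *admissible pair* if $f(0)=g(0)=0$ and

(1.1.3) $\quad f(u)g(v)\le uv\quad$ whenever $uv\le1.$

The main example is $f(u)=g(u)=u^q$ with $q\ge1$.

## 1.2 The Basic Form

A basis is a set $B$ of $m$ indices with $A_B$ nonsingular. Its vector of reduced costs is

(1.2.1) $\quad h(B)=c-A^TA_B^{-T}c_B .$

Every solution $\xi$ of (S) satisfies

(1.2.2) $\quad h(B)^T\xi=1.$

For $j\notin B$, the edge direction $\xi_j(B)$ is the null vector of $A$ supported on $B\cup\{j\}$ whose $j$th element is 1. We have $c^T\xi_j(B)=h_j(B)$.

Suppose $J=\emptyset$. If $\xi\in\Xi$, the columns of $A$ on its support have exactly one linear dependency, namely $\xi$. Deleting one of them and extending the rest to a basis shows that $\xi$ is a multiple of an edge direction. Conversely, $\xi_j(B)/h_j(B)\in\Xi$ whenever $h_j(B)\ne0$. Therefore

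(1.2.3) $\quad 1/\gamma=\min_{\xi\in\Xi}\|\xi\|.$

## 1.3 Method for Selecting a Vertex

Let $b>0$ be a weight vector. Assume that every row of $M$ has an element with $f(M_{ji})>0$.

**Algorithm A**

Step 1. Form the following game. The first player chooses a row $j$ and the second chooses a column $i$. The first pays $M_{ji}$, and the second receives $f(M_{ji})/b_i$.

Step 2. Take a Nash equilibrium $(\bar\lambda,\bar x)$ in mixed strategies.

Step 3. Put $u=\min_j(M\bar x)_j$ and $v=\max_i\sum_j\bar\lambda_jf(M_{ji})/b_i$. Put $\lambda=\bar\lambda/v$.

Step 4. Return a vertex $x^*$ of the face

(1.3.1) $\quad \{x\in Q\mid x_i=0\text{ if }\bar x_i=0,\quad (Mx)_j=1\text{ if }\lambda_j>0\}.$

Every finite game has an equilibrium in mixed strategies [13], so Step 2 is possible. The use of a second matrix to single out a vertex is in the spirit of Scarf's lemma [14]. Here the second matrix is obtained by applying $f$ to the elements of the first.

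## 1.4 Several Propositions

**Proposition 1.** Algorithm A is well defined, $x^*$ is a vertex of $Q$, and

(1.4.1) $\quad (Mx^*)_j=1\quad$ if $\lambda_j>0$,

(1.4.2) $\quad \sum_j\lambda_jf(M_{ji})\le b_i\quad$ for all $i$, with equality if $x_i^*>0$.

*Proof.* The assumption on the rows gives $v>0$. At an equilibrium, every row with $\bar\lambda_j>0$ attains $u$, and every column with $\bar x_i>0$ attains $v$.

Take $i$ with $\bar x_i>0$. Since $v>0$, some $j$ has $\bar\lambda_j>0$ and $f(M_{ji})>0$, and hence $M_{ji}>0$. For this $j$ we get $u=(M\bar x)_j>0$. Thus $\bar x/u$ belongs to the face (1.3.1).

A nonempty face of a polyhedron in the nonnegative orthant contains a vertex. Relations (1.4.1) and (1.4.2) hold at every point of this face. □

**Proposition 2.** If $(f,g)$ is admissible, then

(1.4.3) $\quad \sum_i b_i\,g(x_i^*)\le\sum_j\lambda_j .$

*Proof.* By (1.4.2) and $g(0)=0$,

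$$\sum_i b_i\,g(x_i^*)=\sum_j\lambda_j\sum_i f(M_{ji})\,g(x_i^*).$$

If $\lambda_j>0$, the nonnegative numbers $M_{ji}x_i^*$ add up to 1, so each is at most 1. By (1.1.3), the inner sum is then at most $\sum_iM_{ji}x_i^*=1$. □

The next proposition is essentially due to Fulkerson [5]. It is the step that needs real data.

**Proposition 3.** Let the rows of $M$ be the vectors $[h(B)]$, where $B$ runs over all bases. Then $M$ has no zero row, and every vertex of $Q$ equals $|\xi|$ for some $\xi\in\Xi$.

*Proof.* For a solution $\xi$ of (S), (1.2.2) gives $[h(B)]^T|\xi|\ge1$. Hence no row is zero and $|\xi|\in Q$.

Now let $x\in Q$. By linear programming duality,

$$\max\{c^T\xi\mid A\xi=0,\ |\xi|\le x,\ \xi_J\ge0\}=\min_z\ x^T[c-A^Tz].$$

The function on the right is nonnegative. It is affine on each closed region where the signs of $c-A^Tz$ are fixed. These regions have vertices by Condition 1, and at a vertex $c-A^Tz=h(B)$ for some $B$. The common value is therefore at least 1. Scaling down a maximizer, we obtain a solution $\xi$ of (S) with $|\xi|\le x$.

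Suppose that $x$ is a vertex. Both $|\xi|$ and $2x-|\xi|$ lie in $Q$, so $x=|\xi|$. If $\xi$ were not basic, there would be a nonzero null vector $d$ of $\bar A$ supported within the support of $\xi$. For small $t>0$, the vectors $|\xi\pm td|$ would be distinct points of $Q$ with midpoint $x$. This is impossible. □

## 1.5 Validity of Algorithm A and the Main Inequalities

**Theorem 1.1.** Let $M$ be nonnegative with no zero row, and let $(f,g)$ be admissible. For all weight vectors $a,b\ge0$,

(1.5.1) $\quad\displaystyle \Big(\min_j\sum_i a_if(M_{ji})\Big)\Big(\min_{x\text{ a vertex of }Q}\ \sum_i b_i\,g(x_i)\Big)\le\sum_i a_ib_i .$

*Proof.* Let $\alpha$ be the first factor. We may assume $\alpha>0$, and by continuity $b>0$. Then Algorithm A applies. By (1.4.3) and (1.4.2),

$$\alpha\sum_i b_i\,g(x_i^*)\le\alpha\sum_j\lambda_j\le\sum_j\lambda_j\sum_i a_if(M_{ji})\le\sum_i a_ib_i .\qquad\square$$

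**Corollary 1.1.** Let $q\ge1$, and suppose that every row of the nonnegative matrix $M$ has $\ell_q$ norm at least 1. Then there is a random vertex $x$ of $Q$ with $\mathbb E\,x_i^q\le1$ for every $i$. In particular, some vertex has $\|x\|_q\le n^{1/q}$.

*Proof.* Take $a=e$ in (1.5.1). For every probability vector $b$, some vertex has $\sum_ib_ix_i^q\le1$. The minimax theorem gives the random vertex. □

For $q=2$, this says that if all the hyperplanes $(Mx)_j=1$ meet the unit ball, then $Q$ has a vertex within distance $\sqrt n$ of the origin.

**Theorem 1.2.** Under Conditions 1 and 2, for all $q\ge1$ and $a,b\ge0$,

(1.5.2) $\quad\displaystyle \Big(\min_B\sum_i a_i\,[h(B)]_i^{\,q}\Big)\Big(\min_{\xi\in\Xi}\sum_i b_i|\xi_i|^q\Big)\le\sum_i a_ib_i .$

*Proof.* Apply Theorem 1.1 to the matrix of Proposition 3. □

**Corollary 1.2.** For real $A$ of rank $m$ and $c$ outside its row space,

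(1.5.3) $\quad \gamma\le\|c_p\|\le\eta\le\sqrt n\,\gamma .$

Consequently some edge direction $\pm\xi_j(B)$, or some vector $h(B)$, makes with $c_p$ an angle whose cosine is at least $n^{-1/4}$.

*Proof.* We have $c^T\xi_j(B)=c_p^T\xi_j(B)$, and $c_p$ is the projection of $h(B)$. This gives the first two inequalities. The third is (1.5.2) with $J=\emptyset$, $q=2$ and $a=b=e$, combined with (1.2.3). The best cosines of the two kinds are $\gamma/\|c_p\|$ and $\|c_p\|/\eta$, and their product is at least $n^{-1/2}$. □

## 1.6 Sharpness and Computational Cost

(a) *Equality occurs for all $m<n$ and $q\ge1$.* We use a network of parallel paths. Divide the indices into $d=n-m$ blocks of sizes $l_1,\dots,l_d$. Let $u^k$ equal $l_k^{-1/q}$ on block $k$ and zero elsewhere. Choose $A$ whose null space is spanned by $u^1,\dots,u^d$, and choose $c$ with $c^Tu^k=1$ for all $k$.

Then $\Xi=\{u^1,\dots,u^d\}$, and each member has $\ell_q$ norm 1. A basis omits one index from each block $k$, and $h(B)$ equals $l_k^{1/q}$ at that index. So $\|h(B)\|_q^q=n$, and (1.5.2) is an equality for $a=b=e$. For $q=2$ we get $\gamma=1$, $\|c_p\|=\sqrt d$ and $\eta=\sqrt n$.

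(b) *The range $q\ge1$ cannot be enlarged.* For $0<q<1$, take $J=\emptyset$ and

$$A=(1,1,1),\quad c=(-1,0,1)^T,\quad a=(1,\,2-2^q,\,1)^T,\quad b=(1,\,2^{1-q}-1,\,1)^T.$$

The two minima in (1.5.2) are $2$ and $2^{1-q}$. The right side is $2^{2-q}+2^q-2$, which is less than their product.

(c) *Cost.* Step 2 can be carried out by the pivoting method of Lemke and Howson [11]. This gives a finite procedure, but no polynomial bound.

# Part 2
# Well-Conditioned Bases

## 2.1 Problem

For a subspace $V\subset\mathbb R^n$ and an index set $I$ with $|I|=\dim V$, let $\chi(V,I)$ be the least number, possibly infinite, such that

(2.1.1) $\quad \|y\|\le\chi(V,I)\,\|y_I\|\quad$ for all $y\in V$.

If the columns of $U$ are an orthonormal basis of $V$, then $\chi(V,I)=\|U_I^{-1}\|$. If $V$ is the row space of $A$ and $H$ is the nonbasic part of the tableau of $B$, then $\chi(V,B)^2=1+\|H\|^2$. Thus $1/\chi(V,B)$ is the smallest value, over all cost vectors, of the ratio $\rho$ that controls the progress of Tone's method.

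The conjecture of [7] asserts that every real $V$ has a set $I$ with $\chi(V,I)\le\sqrt n$. For $\dim V=k$, a submatrix of maximum volume gives $\sqrt{k(n-k)+1}$ [7, 8]. The conjecture is known for $k=2$ [15] and for $n\le7$ [18]. Over the complex numbers, no bound $C\sqrt n$ holds (see the account in [16]).

**Proposition 4.** The conjecture implies the inequality $\eta\le\sqrt n\,\gamma$.

*Proof.* Suppose that $\gamma<\theta<\eta/\sqrt n$. Let $V\subset\mathbb R^{n+N}$ consist of the vectors $y=A^Tz+tc$, each followed by $N$ copies of $\theta t$. A set $I$ with finite $\chi(V,I)$ contains at most one copy.

If it contains one, the rest of $I$ is a basis $B$. The vector $y=h(B)$ gives $\chi^2\ge N+\eta^2/\theta^2$.

If it contains none, then $I$ is a basis of $\bar A$, and $t=\xi^Ty$ for the basic solution $\xi$ supported on $I$. The choice $y_I=\xi_I$ gives $\chi^2\ge1+N\theta^2/\gamma^2$.

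For large $N$, both bounds exceed $n+N$. □

We now use Part 1 to prove a result in the opposite direction. A coordinate is *proper* for a subspace if it is not identically zero there and its unit vector does not belong to the subspace. Let $V'$ and $V''$ share exactly one coordinate, proper for both. Their *2-sum* is

(2.1.2) $\quad V=\{(y',y'')\mid (t,y')\in V'\text{ and }(t,y'')\in V''\text{ for some }t\}.$

Its dimension is $\dim V'+\dim V''-1$, and the other proper coordinates remain proper.

We say that $V$ has *local rank at most $r$* if it arises as follows. Each node of a tree carries a subspace of dimension at most $r$, called a piece. Each edge is a separate coordinate, shared by its two pieces and proper for both. We take the 2-sums along all edges. The unshared coordinates are called *free*, and they are the coordinates of $V$.

The shape of the tree, the sizes of the pieces and their elements are arbitrary. Both $\dim V$ and $n-\dim V$ may be proportional to $n$.

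**Theorem 2.1.** For every $r\ge2$ there are constants $K$ and $L$, depending only on $r$, such that every real subspace $V\subset\mathbb R^n$ of local rank at most $r$ has a set $I$ with

(2.1.3) $\quad \chi(V,I)\le K\sqrt n\,(\log 3n)^{L/2}.$

The proof is given in Section 2.3.

## 2.2 Several Lemmas on Weighted Bases

Fix $r\ge2$. For positive weights $w_i$, call $I$ *$w$-good* for $V$ if $|I|=\dim V$ and

(2.2.1) $\quad \|y\|^2\le\sum_{i\in I}y_i^2/w_i\quad$ for all $y\in V$.

Let $P=UU^T$ be the projection onto $V$, and put $W_I=\operatorname{diag}(w_i: i\in I)$. Then (2.2.1) says that all singular values of the square matrix $W_I^{-1/2}U_I$ are at least 1. Equivalently,

(2.2.2) $\quad P_{II}\succeq W_I .$

Decreasing the weights preserves goodness. Call $w$ *safe* if every real subspace of dimension at most $r$ has a $w$-good set.

**Lemma 2.1** (Sengupta and Pautov [15]; for weights see Sun [16]). If $V$ is real, $\dim V\le2$ and $\sum_iw_i\le1$, then $V$ has a $w$-good set.

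The theorem of [15] is the case of dimension 2 with $w_i=1/n$. For rational weights $w_i=n_i/N$ with sum 1, replace $y_i$ by $n_i$ copies of $y_i/\sqrt{n_i}$. General weights follow by a limit. In dimension 1, choose the index maximizing $y_i^2/w_i$.

**Lemma 2.2.** Put $C=(1+2r)^r$. The weights $w$ are safe if, for some set $T$ with $|T|\le2$,

$$\sum_{i\in T}w_i+C\sum_{i\notin T}w_i\le1 .$$

*Proof.* Write $\ell=\sum_{i\notin T}w_i$. We prove by induction on $k=\dim V\le r$ that the constant $(1+2r)^k$ suffices. Lemma 2.1 covers $k\le2$.

Let $k\ge3$. Then $\ell\le1/2$ and $\sum_{i\notin T}P_{ii}\ge k-2\ge1$. Hence some $j\notin T$ has $w_j\le\ell P_{jj}$. Let $u$ be the $j$th column of $P$ divided by $\sqrt{P_{jj}}$. This is a unit vector, and $P'=P-uu^T$ projects onto $V'=\{y\in V\mid y_j=0\}$.

Let $I=I'\cup\{j\}$ with $|I'|=k-1$ and $j\notin I'$. The Schur complement of the positive $(j,j)$ element in $P_{II}-W_I$ is

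$$P'_{I'I'}-W_{I'}-\frac{w_j}{P_{jj}-w_j}\,u_{I'}u_{I'}^T .$$

The last coefficient is at most $2\ell$, and $u_{I'}u_{I'}^T\preceq r\operatorname{diag}(u_i^2)$. So $I$ is $w$-good whenever $I'$ is $w'$-good for $V'$, where

$$w_i'=w_i+2r\ell u_i^2\qquad(i\ne j).$$

The total increase of the weights is at most $2r\ell$. Thus the induction hypothesis applies to $V'$ with coordinate $j$ removed. □

The next lemma replaces $C$ by a factor close to 1 when one weight dominates. This is where Theorem 1.2 is used.

**Lemma 2.3.** There are $\kappa>0$ and $D\ge1$, depending only on $r$, with the following property. If $0<\varepsilon\le1$ and $0<\sigma\le\kappa\varepsilon^D$, then all weights satisfying

(2.2.3) $\quad w_0=1-\sigma,\qquad (1+\varepsilon)\sum_{i\ne0}w_i\le\sigma$

are safe.

*Proof.* (a) *We may assume that there are at most $R=r(r+1)/2+1$ coordinates besides 0.* By Carathéodory's theorem, there are numbers $\mu_i\ge0$ $(i\ne0)$, at most $R$ of them positive, such that

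$$\sum_{i\ne0}\mu_iy_i^2=\sum_{i\ne0}y_i^2\ \text{ on }V,\qquad \sum_{i\ne0}\mu_iw_i=\sum_{i\ne0}w_i .$$

Replace $y_i$ by $\sqrt{\mu_i}\,y_i$ and $w_i$ by $\mu_iw_i$, dropping the coordinates with $\mu_i=0$. This preserves $\|y\|$, the remaining ratios $y_i^2/w_i$, and (2.2.3). A good set for the new data is therefore good for the old data.

(b) *For fixed $\varepsilon$, the assertion holds for all sufficiently small $\sigma$.* Suppose not, and take a sequence of counterexamples with $\sigma\to0$. Add $\varepsilon\sigma/(4R)$ to each $w_i$ with $i\ne0$. They remain counterexamples, and now

$$w_i=\sigma b_i,\qquad b_i\ge\frac{\varepsilon}{4R},\qquad \sum_{i\neq0} b_i\le1-\frac\varepsilon4 .$$

If coordinate 0 is not proper, it splits off as a direct summand, and Lemma 2.2 supplies a good set for small $\sigma$. We may therefore write

$$V=\{(\theta\,c^Ty,\ y)\mid y\in V^1\},$$

where $\theta>0$ and $c$ is a unit vector of $V^1$. Pass to a subsequence along which the number of coordinates and the dimension are constant and $(V^1,c,b)$ converges.

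Apply Theorem 1.2 to the limit, with $q=2$, $J=\emptyset$, $a=e$, and with the rows of $A$ forming a basis of $V^1\cap c^\perp$. We obtain a basis $B$ of $A$ with reduced costs $h$, and a basis $I$ of $\bar A$ with basic solution $\xi$. The numbers

$$\alpha=\sum_ib_i\xi_i^2,\qquad \beta=\|h\|^2$$

have product at most $1-\varepsilon/4$.

Far enough along the sequence, $B$ and $I$ are still bases, and the corresponding $h$ and $\xi$ converge. We then have $\alpha\beta\le1-\varepsilon/8$. Moreover, there is a constant $G$, the same for all these terms, such that for $y\in V^1$ and $t=c^Ty=\xi^Ty$,

$$\|y\|\le G\|y_I\|,\qquad \|y-th\|\le G\|y_B\|.$$

By the Cauchy–Schwarz inequality and $b_i\le1$,

(2.2.4) $\quad\displaystyle \theta^2t^2+\|y\|^2\le\big(\sigma\theta^2\alpha+\sigma G^2\big)\sum_{i\in I}\frac{y_i^2}{w_i},$

(2.2.5) $\quad\displaystyle \|y\|^2\le\Big(\frac{\beta}{\sigma\theta^2}+\sigma G^2\Big)\Big(\sigma\theta^2t^2+\sum_{i\in B}\frac{y_i^2}{w_i}\Big).$

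The product of $\sigma\theta^2\alpha$ and $\beta/(\sigma\theta^2)$ is at most $1-\varepsilon/8$. For small $\sigma$, the first factor on the right is therefore at most 1 in one of the two inequalities. If this happens in (2.2.4), then $I$ is good. If it happens in (2.2.5), then $B\cup\{0\}$ is good, because $1+\sigma\le1/w_0$. Either case is a contradiction.

(c) *The threshold is polynomial in $\varepsilon$.* Let $\sigma_0(\varepsilon)$ be the supremum of those $s\le1/2$ for which the assertion holds for all $\sigma\in(0,s)$. By (b), this function is positive, and it is nondecreasing.

By (a), its definition involves only boundedly many real variables, with subspaces represented by projection matrices. It is therefore semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function on a half-line is eventually bounded by a power of its argument [3, Section 2.6]. Applying this to $1/\sigma_0(1/x)$ and using monotonicity gives $\sigma_0(\varepsilon)>\kappa\varepsilon^D$ on $(0,1]$. □

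Call $(V,w)$ *stable* if every subspace obtained from $V$ by positive scalings of the coordinates has a $w$-good set. Safe weights make every piece stable.

**Lemma 2.4.** Let $(V',w')$ and $(V'',w'')$ be stable, and let the weights of their shared proper coordinate satisfy $w_0'+w_0''=1$. Then their 2-sum is stable for the remaining weights.

*Proof.* Scalings of the remaining coordinates can be absorbed into $V'$ and $V''$, so it suffices to find one good set. For a set $I'$ of unshared coordinates of $V'$, put

$$\Phi'(y')=\sum_{i\in I'}y_i'^2/w_i'-\|y'\|^2 ,$$

and define $\Phi''$ in the same way. Scale the shared coordinate $t$ of $V'$ by $\theta>0$. According as a good set omits or contains this coordinate, one of the following holds on $V'$:

(i) $\Phi'\ge\theta^2t^2$ for some $I'$ with $|I'|=\dim V'$;

(ii) $\Phi'\ge-\phi^2t^2$ for some $I'$ with $|I'|=\dim V'-1$, where $\phi^2=\theta^2w_0''/w_0'$.

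Each condition defines a closed set of values $\theta$ in $(0,\infty)$. Condition (i) fails for large $\theta$, since $t$ is not identically zero. Condition (ii) fails for small $\theta$. Indeed, for each such $I'$, some nonzero vector of $V'$ vanishes on $I'$, and it has $y'\ne0$ by properness. Since $(0,\infty)$ is connected, some $\theta$ satisfies both conditions.

Now scale the shared coordinate of $V''$ by the corresponding $\phi$. Then either $\Phi''\ge\phi^2t^2$ with $|I''|=\dim V''$, or $\Phi''\ge-\theta^2t^2$ with $|I''|=\dim V''-1$. Combine the first case with (ii) and the second with (i). In both cases $\Phi'+\Phi''\ge0$ on the 2-sum, and $I'\cup I''$ has the required size. □

## 2.3 Proof of Theorem 2.1

Put $\tau=1/(2D)$, and choose $L\ge1$ with $(1+\tau)^L\ge C$. Choose $0<\delta\le1/C$ so small that

(2.3.1) $\quad u\le\kappa\,u^{1/2}(\log(1/u))^{-D}\quad$ for $0<u\le\delta$.

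For $1\le j\le n$, define

$$\omega(j)=u\,(\log(1/u))^{-L},\qquad u=\delta j/n .$$

Here $\log(1/u)\ge1$, so $\omega(j)\le u$.

Root the tree, and give each free coordinate the weight $\omega(1)$. Consider an edge with $j$ free coordinates below it. We have $j\ge1$, since a piece with a proper coordinate has at least two coordinates. Give this edge the weight $\omega(j)$ in the upper piece and $1-\omega(j)$ in the lower piece. We show that the weights of every piece are safe.

At the root, the weights add up to at most $\delta\le1/C$, and Lemma 2.2 applies.

Any other piece has weights $1-\omega(j),\omega(j_1),\dots,\omega(j_s)$, where $j=j_1+\dots+j_s$. Put $u=\delta j/n$, $\Lambda=\log(1/u)$ and $\nu_i=j_i/j$. Then

(2.3.2) $\quad\displaystyle \omega(j_i)=\nu_i\,\omega(j)\Big(1+\frac{\log(1/\nu_i)}{\Lambda}\Big)^{-L}.$

(Case 1) Some $\nu_i$, say $\nu_1$, is at least $1-u^\tau$. For $i>1$ we have $\nu_i\le u^\tau$, and so $\omega(j_i)\le\nu_i\omega(j)/C$. Hence

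$$1-\omega(j)+\omega(j_1)+C\sum_{i>1}\omega(j_i)\le1,$$

and Lemma 2.2 applies.

(Case 2) Every $\nu_i$ is less than $1-u^\tau$. Then $\log(1/\nu_i)\ge u^\tau$. With $\varepsilon=u^\tau/\Lambda\le1$, relation (2.3.2) gives

$$(1+\varepsilon)\sum_i\omega(j_i)\le\omega(j).$$

Also $\omega(j)\le u\le\kappa\varepsilon^D$ by (2.3.1). So Lemma 2.3 applies with $\sigma=\omega(j)$.

Applying Lemma 2.4 along each edge, we obtain a set $I$ that is good for $V$ with all weights equal to $\omega(1)$. Therefore

$$\chi(V,I)^2\le\frac1{\omega(1)}=\frac n\delta\Big(\log\frac n\delta\Big)^{L},$$

which proves (2.1.3). □

## 2.4 Comparison with Complex Data

The failure of the conjecture over $\mathbb C$ is known, as noted in Section 2.1. We include an example to show that Corollary 1.2 and Theorem 2.1 also need real data.

Let $\zeta$ be a primitive cube root of unity, and take the two-dimensional piece

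$$\{(t,t_1,t_2,t_3)\mid t_k=z+\zeta^kt,\ \ z,t\in\mathbb C\}.$$

It corresponds to $A=(1,1,1)$ and $c=(\zeta,\zeta^2,1)^T$. Since $|\zeta^k-\zeta^l|^2=3$ for $k\ne l$, every $h(B)$ has squared norm 6, and every basic solution has squared norm $2/3$. Thus $\eta/\gamma=2>\sqrt3$.

Arrange copies of the piece in a complete ternary tree with $d$ levels, with $t$ pointing to the parent. Join two such trees at their root coordinates. The resulting subspace $V$ has local rank 2 and $n=2\cdot3^d$.

Let $\chi(V,I)$ be finite, and call a subtree *active* if its coordinates in $I$ determine its own $t$. A free coordinate counts as an active subtree if it lies in $I$. Counting dimensions in the 2-sums shows the following:

- An active node has two active children.
- An inactive node has one active child.
- Exactly one of the two roots is active.

By induction on the levels, the active tree has $t=\xi^Ty_I$ with $\|\xi\|^2=(2/3)^d$. In the other tree, the vector with $t=1$ that vanishes on $I$ has squared norm $6^d$. Taking $y_I=\bar\xi$ in the first tree and $y_I=0$ in the second gives

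$$\chi(V,I)\ge2^d=(n/2)^{\log_32}.$$

Since $\log_32>1/2$, the bound (2.1.3) is false over $\mathbb C$ already for $r=2$.
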